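# Exact graph conditions for resilient distributed optimization under mobile malicious attacks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines which networks allow scalar convex distributed optimization when $F$ malicious adversaries move among the nodes as in Buhrman's model. Algorithms are deterministic and synchronous. The known condition for non-complete graphs asks every node to hear more than half of the network. We show that on undirected graphs the problem is solvable if and only if the minimum degree is at least $2F$ and the connectivity is at least $\lfloor 3F/2\rfloor+1$. On directed graphs we give a sufficient condition that is also necessary for all stationary algorithms, namely those that stay at rest when started at a common interior minimizer. For this class, the least robustness that guarantees solvability is $\max\{2F+1,\lfloor 5F/2\rfloor\}$. The general algorithm uses exponentially long messages. A second one sends four numbers per round and works on $(2F+1)$-robust graphs with in-degrees at least $6F$.

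**Keywords:** Resilient distributed optimization, mobile adversaries, local broadcast, graph robustness.

## 1. INTRODUCTION

In distributed optimization, agents with private costs look for a common decision by exchanging messages with their neighbors. An attacker who moves through the network may corrupt every agent at some time, so an agent cannot even trust its own memory. We ask how well connected the network must be to withstand such an attacker. Two lines of work lead to this question.

*Resilient Consensus:* For static malicious nodes, LeBlanc et al. (2013) used graph robustness to characterize when trimming extreme values yields consensus. Khan et al. (2019a,b) found the exact conditions for arbitrary algorithms when static faulty nodes must broadcast. On undirected graphs, these are minimum degree $2F$ and connectivity $\lfloor 3F/2\rfloor+1$. Their algorithms try each candidate fault set in turn, which relies on the faults staying in place. Mobile faults on complete graphs were treated by Buhrman et al. (1995), Bonomi et al. (2016), Tseng (2017), and Pan and Potop-Butucaru (2025). Sasaki et al. (2013) and Dowden (2017) gave degree and connectivity conditions for exact agreement on general graphs, with $n>6F$ nodes and a stronger, equivocating mobile adversary. For the model studied here, Wang et al. (2022) proved consensus on complete graphs with $n\ge 2F+1$ and on graphs with all in-degrees at least $n/2+2F+1$.

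*Resilient Distributed Optimization:* The Local Filtering (LF) dynamics of Sundaram and Gharesifard (2019) bring the regular nodes to consensus in the convex hull of the local minimizers under static attacks. It suffices that the graph be $(2F+1)$-robust. The work closest to ours is Wang et al. (2023). They modified LF for mobile attacks and stated consensus and safety under the two graph conditions of Wang et al. (2022). Both conditions require order $n^2$ edges.

We keep the attack model and the guarantees of Wang et al. (2023), allow nodes to hold more than one number, and make three contributions. First, we give a graph condition that is sufficient on every directed graph and necessary for stationary algorithms, a class containing theirs (Theorem 1). It is also the exact condition for resilient consensus. Second, we evaluate this condition. On undirected graphs it equals the static condition and is necessary for all algorithms, so that $Fn$ edges suffice (Theorem 2). On directed graphs its sharp robustness threshold is $\max\{2F+1,\lfloor5F/2\rfloor\}$, which exceeds the static one for $F\ge4$ (Theorem 3). Third, since the general algorithm has exponentially long messages, we give a four-number algorithm for $(2F+1)$-robust graphs with in-degrees at least $6F$ (Theorem 4).

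Section 2 states the problem. Section 3 contains the algorithms and their analysis. Section 4 constructs the extremal examples, and Section 5 concludes.

## 2. PROBLEM FORMULATION

### 2.1 General notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ nodes, and let $F\ge1$. The in-neighbors of node $i$ form the set $\mathcal N_i^-$, which excludes $i$. We write
$$N[i]=\mathcal N_i^-\cup\{i\},\qquad N[S]=\bigcup_{i\in S}N[i],\qquad \partial S=N[S]\setminus S .$$
Connectivity means vertex connectivity, taken to be $n-1$ for a complete graph.

A nonempty set $S$ is *$s$-closed* if each of its nodes has at most $s$ in-neighbors outside $S$. The graph is *$r$-robust* if any two $(r-1)$-closed sets intersect. For $r\ge2$, the pair $\{i\}$, $\mathcal V\setminus\{i\}$ shows that an $r$-robust graph has $|N[i]|\ge r+1$ for all $i$.

### 2.2 Mobile malicious model

Node $i$ has a convex cost $f_i:\mathbb R\to\mathbb R$ with subgradients bounded by $L$ and a nonempty compact set of minimizers $\mathcal M_i$. It also has a *state*, which determines its estimate $x_i(k)\in\mathbb R$. The state is initialized from an arbitrary initial value and the node's own data. Round $k=0,1,\dots$ proceeds as follows.

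1. The adversary chooses a set $\mathcal A(k)$ of at most $F$ nodes and overwrites their states arbitrarily.
2. Every node broadcasts its state, and all its out-neighbors receive the same message.
3. Every node $i$ computes a new state from the states broadcast by $N[i]$, using a deterministic rule that may depend on $i$, $k$, $f_i$ and $\mathcal G$.

The nodes of $\mathcal R(k)=\mathcal V\setminus\mathcal A(k)$ are *regular* at round $k$. This is Buhrman's model as used by Wang et al. (2023), with an attack indexed by the round in which the false state is sent. A recovering node holds the false state it has just broadcast and is not told of the attack. Costs, programs and the round counter cannot be corrupted.

### 2.3 Resilient optimization and consensus

Let $\mathcal S=[\underline M,\overline M]$ be the convex hull of $\bigcup_{i\in\mathcal V}\mathcal M_i$, as in Theorem 3 of Wang et al. (2023).

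**Definition 1.** An algorithm achieves *resilient optimization* if the following hold for all costs, initial values and attacks:

1) (Consensus) $\max_{i,j\in\mathcal R(k)}|x_i(k)-x_j(k)|\to0$.
2) (Safety) $\max_{i\in\mathcal R(k)}\operatorname{dist}(x_i(k),\mathcal S)\to0$.

In *resilient consensus* (Wang et al., 2022) there are no costs. Condition 2) is replaced by the requirement that regular estimates never leave the convex hull of the initial regular values.

**Definition 2.** An algorithm is *stationary* if, whenever all initial values equal a point $c$ interior to every $\mathcal M_i$, all regular estimates remain equal to $c$ under every attack.

All subgradients vanish at such a point. Stationarity thus says that the adversary cannot move a network that starts at rest.

### 2.4 Limitation of the modified LF dynamics

In the modified LF dynamics, node $i$ discards the $F$ largest and $F$ smallest values in $N[i]$, averages the rest, and takes a subgradient step. This algorithm is stationary. However, no amount of connectivity or robustness makes it succeed.

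**Proposition 1.** For $m\ge2F$, the complete bipartite graph $K_{m,m}$ has connectivity $m$ and is $\lceil m/2\rceil$-robust. On it, the modified LF dynamics can fail to reach consensus even without an attack.

*Proof.* The connectivity is standard. An $(\lceil m/2\rceil-1)$-closed set contains more than half of one side, and hence more than half of both sides. So any two such sets intersect. Now give all nodes the cost $\operatorname{dist}(\cdot,[-1,2])$, and start one side at $0$ and the other at $1$. Each node discards its own value, and the sides exchange values forever. ∎

## 3. RESILIENT OPTIMIZATION ALGORITHMS

We first describe the obstruction to agreement. Two camps, which may move over time, broadcast opposite opinions. Attacked nodes may support either camp, and the regular members of each camp can blame all the dissent they hear on $F$ nodes.

**Definition 3.** A *split* of length $T\le\infty$ is a sequence of triples of node sets $(P_t,Q_t,A_t)$, $0\le t\le T$, such that:

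- **S1** $P_t\cap Q_t=\emptyset$, $|A_t|\le F$, and the sets $X_t=P_t\setminus A_t$ and $Y_t=Q_t\setminus A_t$ are nonempty.
- **S2** For $t<T$, the sets $B_t=N[X_{t+1}]\setminus P_t$ and $C_t=N[Y_{t+1}]\setminus Q_t$ have at most $F$ elements each.

An infinite split is *constant* if its triple does not depend on $t$. The graph is *$F$-unsplittable* if it has no infinite split.

Absence of a constant split is the static condition NC of Khan et al. (2019b). There are at most $6^n$ triples, and the part of a split between two equal triples can be repeated. Hence an $F$-unsplittable graph has no split of length $6^n$, and every other graph has a periodic split.

**Lemma 1.** If $|N[v]|\le2F$ for some node $v$, then $\mathcal G$ has a constant split.

*Proof.* Choose $P$ with $v\in P\subseteq N[v]$ and $|P|=\max\{1,|N[v]|-F\}$. Then $|P|\le F$ and $|P|<n$. Put $Q=\mathcal V\setminus P$ and $A=P\setminus\{v\}$. We have $|N[v]\setminus P|\le F$ and $N[Q]\setminus Q\subseteq P$. ∎

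The algorithm below may therefore assume $|N[i]|\ge2F+1$. It works in epochs of $T$ rounds. Within an epoch, it floods a minimum and a maximum once for every possible itinerary of the adversary, ignoring the nodes on that itinerary. This extends the enumeration of static fault sets in Tseng and Vaidya (2015) and Khan et al. (2019a,b). Taking a midpoint after several rounds of flooding follows Charron-Bost et al. (2016).

**Algorithm 1.** (Itinerary filtering) Let $\mathcal F$ be the family of node sets of size at most $F$. At round $k=eT+t$, $0\le t<T$, the state of node $i$ is a pair of tables $p_i^t,q_i^t:\mathcal F^t\to\mathbb R$. For $t=0$ both tables are the single number $x_i(eT)$. Put
$$l_i^t=\max p_i^t,\qquad u_i^t=\min q_i^t,\qquad x_i(k)=(l_i^t+u_i^t)/2 .$$

1. (Send) Broadcast the state.
2. (Collect) Read the states of all $j\in N[i]$. If one has the wrong format or has $l_j^t>u_j^t$, replace it by all-zero tables.
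3. (Update) For $\beta\in\mathcal F^t$ and $B\in\mathcal F$, set
$$p_i^{t+1}(\beta,B)=\min_{j\in N[i]\setminus B}p_j^t(\beta),\qquad q_i^{t+1}(\beta,B)=\max_{j\in N[i]\setminus B}q_j^t(\beta).\tag{1}$$
If $t+1=T$, keep only the number
$$x_i((e+1)T)=y_i-\alpha_ed_i,\qquad y_i=(l_i^T+u_i^T)/2,\tag{2}$$
where $d_i$ is a subgradient of $f_i$ at $y_i$.

Unless stated otherwise, the step-sizes satisfy $\alpha_e\ge0$, $\alpha_e\to0$ and $\sum_e\alpha_e=\infty$. The nodes need $F$, $T$ and the node labels, but not the topology. A message contains $n^{O(FT)}$ numbers.

### 3.1 Convergence and safety result for general graphs

**Theorem 1.** For a directed graph $\mathcal G$ under the model of Section 2.2, the following are equivalent:

(a) $\mathcal G$ is $F$-unsplittable.

(b) Some stationary algorithm achieves resilient optimization.

(c) Some algorithm achieves resilient consensus.

If $\mathcal G$ has no split of length $T$, where $1\le T<\infty$, then Algorithm 1 is stationary and achieves resilient optimization. If $\mathcal G$ has a constant split, then no algorithm, stationary or not, achieves resilient optimization.

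The proof uses three lemmas. For epoch $e$, let $\underline x_e$ and $\overline x_e$ be the smallest and largest regular estimates at round $eT$. Write $A_t=\mathcal A(eT+t)$ for $0\le t<T$. Put $A_T=\emptyset$, since the quantities with index $T$ are used before the next attack. Consider the properties
$$l_i^t,\ u_i^t\in[\underline x_e,\overline x_e]\quad\text{for } 0\le t\le T,\ i\notin A_t,\tag{3}$$
$$l_i^T\le u_j^T\quad\text{for all } i,j\in\mathcal V.\tag{4}$$

**Lemma 2.** If $\mathcal G$ has no split of length $T$, then Algorithm 1 satisfies (3) and (4) in every epoch.

*Proof.* By Lemma 1, $|N[i]|\ge2F+1$ for all $i$. For $t<T$, let $p_j^t,q_j^t$ denote the tables as read in Step 2. They are the same for all readers and satisfy $l_j^t\le u_j^t$.

Given $(\beta,B)$ and $(\gamma,C)$, choose $j\in N[i]\setminus(B\cup C)$. The tables computed in (1) satisfy
$$p_i^{t+1}(\beta,B)\le p_j^t(\beta)\le q_j^t(\gamma)\le q_i^{t+1}(\gamma,C).$$
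Thus $l_i^{t+1}\le u_i^{t+1}$, and Step 2 never replaces the tables of a regular node.

By induction on $t$ in (1), every $i\notin A_t$ satisfies
$$p_i^t(A_0,\dots,A_{t-1})\ge\underline x_e,\qquad q_i^t(A_0,\dots,A_{t-1})\le\overline x_e .$$
Hence $\underline x_e\le l_i^t\le u_i^t\le\overline x_e$, which is (3).

Suppose that (4) fails. Then $p_i^T(\beta)>\theta:=q_j^T(\gamma)$ for some $i,j$ and some $\beta,\gamma\in\mathcal F^T$. Define
$$P_t=\{v:p_v^t(\beta_0,\dots,\beta_{t-1})>\theta\},\qquad Q_t=\{v:q_v^t(\gamma_0,\dots,\gamma_{t-1})\le\theta\}.$$
These sets are disjoint because $l_v^t\le u_v^t$ for all $v$. If $v\in X_{t+1}=P_{t+1}\setminus A_{t+1}$, then (1) gives $N[v]\setminus\beta_t\subseteq P_t$. So $N[X_{t+1}]\setminus P_t\subseteq\beta_t$. Moreover, $X_t$ contains the nonempty set $N[v]\setminus(\beta_t\cup A_t)$. Since $i\in X_T$, all the $X_t$ are nonempty. The same argument applies to $Y_t$ with $\gamma$ and $j$. We have obtained a split of length $T$, a contradiction. ∎

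The safety argument in the next lemma follows that of Sundaram and Gharesifard (2019).

**Lemma 3.** Suppose that an algorithm uses the estimates $(l_i^t+u_i^t)/2$ and the update (2), and satisfies (3) and (4) in every epoch. Then it is stationary and achieves resilient optimization, and $D_e=\overline x_e-\underline x_e$ satisfies
$$D_{e+1}\le \tfrac12D_e+2L\alpha_e.\tag{5}$$
With $\alpha_e\equiv0$, it achieves resilient consensus.

*Proof.* By (4), there is $\theta$ with $l_i^T\le\theta\le u_i^T$ for all $i$. By (3),
$$y_i\in\Big[\frac{\underline x_e+\theta}2,\frac{\theta+\overline x_e}2\Big]\subseteq[\underline x_e,\overline x_e].$$
This proves (5), so $D_e\to0$. Property (3) extends consensus to the rounds inside the epochs. The same inclusions give the claim for $\alpha_e\equiv0$. They also give stationarity, since $y_i=c$ forces $d_i=0$ when $c$ is interior to $\mathcal M_i$.

For safety, fix $\varepsilon>0$. Each $f_i$ is strictly increasing on $[\overline M,\infty)$, so
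$$\eta=\min_i\frac{f_i(\overline M+\varepsilon)-f_i(\overline M)}{\varepsilon}>0 .$$
All subgradients at points $y\ge\overline M+\varepsilon$ are at least $\eta$. Consider epochs late enough that $D_e\le\varepsilon$ and $L\alpha_e\le\varepsilon$ from then on.

- If $\overline x_e\ge\overline M+2\varepsilon$, then every $y_i\ge\overline M+\varepsilon$, and so $\overline x_{e+1}\le\overline x_e-\eta\alpha_e$.
- Otherwise, $\overline x_{e+1}\le\overline M+3\varepsilon$.

Since $\sum_e\alpha_e=\infty$, the second case eventually occurs. After that, both cases preserve $\overline x_e\le\overline M+3\varepsilon$. Hence $\limsup\overline x_e\le\overline M$, and symmetrically $\liminf\underline x_e\ge\underline M$. Property (3) covers the remaining rounds. ∎

For necessity, we adapt the three-execution argument of Fischer et al. (1986) and Khan et al. (2019b) to moving sets. Fix an algorithm, an infinite split, and two costs $g^0,g^1$. In execution $E^a$, $a\in\{0,1\}$, every node has cost $g^a$ and initial value $a$. In execution $E$, the nodes of $P_0$ have the data of $E^0$, and the others have the data of $E^1$.

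**Lemma 4.** Suppose that $g^0=g^1$ or that the split is constant. Then the attacks can be chosen so that, for every $k$, each node of $X_k$ is regular and has the same estimate in $E$ and $E^0$. The same holds simultaneously for $Y_k$ in $E$ and $E^1$.

*Proof.* Under either hypothesis, the nodes of every $X_k$ have the same cost in $E$ and $E^0$, and those of every $Y_k$ have the same cost in $E$ and $E^1$.

Assume that, before the attack of round $k$, the states in $E$ agree with $E^0$ on $X_k$ and with $E^1$ on $Y_k$. This is true for $k=0$. In $E$, overwrite the nodes of $A_k\cap P_k$ by their states in $E^0$, and the nodes of $A_k\cap Q_k$ by their states in $E^1$. Then overwrite $B_k$ in $E^0$, and $C_k$ in $E^1$, by the resulting states in $E$. Each attack involves at most $F$ nodes.

Since $B_k\cap P_k=\emptyset$, the nodes of $X_k$ are regular in both $E$ and $E^0$. The two executions now agree on $P_k\cup B_k\supseteq N[X_{k+1}]$. So the nodes of $X_{k+1}$ compute the same new states in both. The argument for $Y_k$ and $Y_{k+1}$ is symmetric, which completes the induction. ∎

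*Proof of Theorem 1.* Lemmas 2 and 3 prove the claim on Algorithm 1. With $T=6^n$, they show that (a) implies (b) and (c).

Suppose that (a) fails, and apply Lemma 4 with $g^0=g^1=\operatorname{dist}(\cdot,[-1,2])$. A stationary algorithm keeps all regular estimates in $E^a$ equal to $a$, and so does a resilient consensus algorithm. In $E$, the estimates are then $0$ on $X_k$ and $1$ on $Y_k$ for all $k$. Hence (b) and (c) fail.

If the split is constant, take $g^a(x)=|x-a|$ instead. Safety forces the regular estimates in $E^a$ to tend to $a$, so consensus fails in $E$. ∎

Both graph conditions of Wang et al. (2023) are already covered by $T=1$.

**Corollary 1.** If $|\mathcal N_i^-|\ge(n-1)/2+F$ for all $i$, then Algorithm 1 achieves resilient optimization with $T=1$, and thus with scalar messages.

*Proof.* In a split of length $1$, S2 would give $|P_0|,|Q_0|\ge(n+1)/2$. This is impossible for disjoint sets. ∎

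### 3.2 Result for undirected graphs

Condition S2 gives $|X_{t+1}|+|\partial X_{t+1}|\le|P_t|+F$, and likewise for $Y$. The disjoint sets $P_t$ and $Q_t$ together contain at most $F$ nodes of $A_t$. With $\Phi_t=|X_t|+|Y_t|$, every split therefore satisfies
$$|X_{t+1}|-|X_t|\le2F-|\partial X_{t+1}|,\qquad |Y_{t+1}|-|Y_t|\le2F-|\partial Y_{t+1}|,\tag{6}$$
$$\Phi_{t+1}-\Phi_t\le3F-|\partial X_{t+1}|-|\partial Y_{t+1}|.\tag{7}$$

**Theorem 2.** On an undirected graph, some algorithm achieves resilient optimization if and only if the minimum degree is at least $2F$ and the connectivity is at least $\lfloor3F/2\rfloor+1$. In that case, Algorithm 1 does so with $T=n-1$.

*Proof.* Assume both bounds and consider a split of length $T$. Suppose that $N[X_{t+1}]=\mathcal V$ for some $t<T$. Then $Q_t\subseteq B_t$, so $N[Y_{t+1}]\subseteq B_t\cup C_t$ has at most $2F$ nodes, contrary to the degree bound. Hence $\partial X_{t+1}$ separates $X_{t+1}$ from a nonempty remainder, and it has at least $\lfloor3F/2\rfloor+1$ nodes. The same is true of $\partial Y_{t+1}$.

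The two boundary sizes sum to at least $3F+1$, so (7) gives $\Phi_{t+1}\le\Phi_t-1$. As $2\le\Phi_t\le n$, we get $T\le n-2$. Theorem 1 now proves sufficiency.

For necessity, it is enough to find a constant split. Lemma 1 gives one if the degree bound fails. Suppose that only the connectivity bound fails. The graph is then not complete, because $2F\ge\lfloor3F/2\rfloor+1$. So $\mathcal V$ has a partition $X,Z,Y$ with $X,Y$ nonempty, no edges between $X$ and $Y$, and $|Z|\le\lfloor3F/2\rfloor$. Choose disjoint sets $A',A''\subseteq Z$, each of size $\max\{0,|Z|-F\}\le\lfloor F/2\rfloor$. Then $(X\cup A',\,Y\cup A'',\,A'\cup A'')$ is a constant split. ∎

These are the bounds of Khan et al. (2019a) for static faults. On undirected graphs, mobility therefore requires no additional edges.

### 3.3 Result for robust directed graphs

**Theorem 3.** Let $r^*=\max\{2F+1,\lfloor5F/2\rfloor\}$. Every $r^*$-robust directed graph is $F$-unsplittable. For every $F\ge1$, some $(r^*-1)$-robust directed graph is not.

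*Proof.* The second claim is proved in Section 4. For the first, write $r=r^*$ and $z=r-2F+1$, and note that $z<r$ and $r+z\ge3F$. Suppose that an $r$-robust graph has a periodic split.

Call a nonempty set $S$ *thin* if $|\partial S|<r$. Thin sets are $(r-1)$-closed, so any two of them intersect. Summing (6) over a period and using $r>2F$ shows that $X_t$ is thin for infinitely many $t$. The same holds for $Y_t$.

We claim that $|\partial X_t|\ge z$ for all $t$. Otherwise, $S=X_t$ is thin with $|\partial S|\le r-2F$. If $Y_s\cap S=\emptyset$ and $v\in Y_{s+1}\cap S$, then
$$N[v]\subseteq(S\cup\partial S)\cap(Y_s\cup A_s\cup C_s)\subseteq\partial S\cup A_s\cup C_s .$$
This gives $|N[v]|\le r$, which is impossible. Since $Y_t\cap S=\emptyset$, induction shows that $Y_s\cap S=\emptyset$ for all $s\ge t$. One of these $Y_s$ is thin, a contradiction. This proves the claim, and symmetrically $|\partial Y_t|\ge z$.

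The disjoint sets $X_t$ and $Y_t$ are not both thin. Therefore
$$|\partial X_t|+|\partial Y_t|\ge r+z\ge3F .$$
Summing (7) over a period forces equality throughout. So at each time exactly one of the two sets is thin, and its boundary has exactly $z$ nodes.

Each camp is thin infinitely often, so there is $t$ with $X_t$ and $Y_{t+1}$ both thin. They share a node $v$. Since $X_t\cap Q_t=\emptyset$,
$$N[v]\subseteq(X_t\cup\partial X_t)\cap(Q_t\cup C_t)\subseteq\partial X_t\cup C_t .$$
Thus $|N[v]|\le z+F\le r$, again a contradiction. ∎

### 3.4 An algorithm with short messages

Under a degree bound, one round of history can replace the tables. Tseng (2017) used a short history against mobile faults on complete graphs, in a different fault model. Let $\operatorname{lo}_s$ and $\operatorname{hi}_s$ denote the $s$-th smallest and $s$-th largest value over $j\in N[i]$.

**Algorithm 2.** (Two-round filtering) Use epochs of length $T=2n$, with the estimates and the update (2) of Algorithm 1. The state of node $i$ is $(l_i^t,u_i^t,\hat l_i^t,\hat u_i^t)$. At $t=0$, all four entries stand for the single number $x_i(eT)$. Malformed states are read as zeros. After sending and collecting, node $i$ sets
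$$l_i^{t+1}=\min\{\operatorname{lo}_{F+1}(l_j^t),\ \operatorname{lo}_{2F+1}(\hat l_j^t)\},\qquad \hat l_i^{t+1}=l_i^t,$$
$$u_i^{t+1}=\max\{\operatorname{hi}_{F+1}(u_j^t),\ \operatorname{hi}_{2F+1}(\hat u_j^t)\},\qquad \hat u_i^{t+1}=u_i^t .$$

**Theorem 4.** If $\mathcal G$ is $(2F+1)$-robust and $|\mathcal N_i^-|\ge6F$ for all $i$, then Algorithm 2 is stationary and achieves resilient optimization, with the bound (5).

*Proof.* By Lemma 3, it suffices to verify (3) and (4). Put $A_{-1}=\emptyset$. Inductively, $l_j^t$ and $u_j^t$ lie in $[\underline x_e,\overline x_e]$ unless $j\in A_t$. The hatted values lie there unless $j\in A_t\cup A_{t-1}$. There are at most $F$ and $2F$ exceptions, respectively, and $|N[i]|\ge4F+1$. So all four order statistics lie in this interval, and (3) follows.

Suppose that $l_i^T>\theta:=u_j^T$ for some $i,j$. Define
$$X_t=\{v\notin A_t:l_v^t>\theta\},\qquad Y_t=\{v\notin A_t:u_v^t\le\theta\}.$$
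Let $v\in X_t$ with $t\ge1$. Among the nodes $w\in N[v]$, at most $F$ have $l_w^{t-1}\le\theta$, and at most $2F$ have $\hat l_w^{t-1}\le\theta$. Excluding also $A_{t-1}$ in the first case and $A_{t-1}\cup A_{t-2}$ in the second, we obtain
$$|N[v]\setminus X_{t-1}|\le2F\quad(t\ge1),\qquad |N[v]\setminus X_{t-2}|\le4F\quad(t\ge2).\tag{8}$$
The same bounds hold with $Y$ in place of $X$.

We show by induction on $s$ that $X_s\cap Y_t=\emptyset$ whenever $s\le t\le\min\{2s,T\}$. For $s=0$ this holds because $l_v^0=u_v^0$. Let $s\ge1$ and $v\in X_s\cap Y_t$, and recall that $|N[v]|\ge6F+1$.

- If $t=s$, then (8) gives a node in $X_{s-1}\cap Y_{s-1}$.
- If $t>s$, then (8) gives a node in $X_{s-1}\cap Y_{t-2}$, where $s-1\le t-2\le2(s-1)$.

Both contradict the induction hypothesis. The statement also holds with $X$ and $Y$ exchanged.

Consequently, for $n\le s\le2n$, the sets $X^s=\bigcup_{t=s}^{2n}X_t$ and $Y^s=\bigcup_{t=s}^{2n}Y_t$ are disjoint. They contain $i$ and $j$, respectively, and are nonincreasing in $s$. Their total size lies between $2$ and $n$, so $X^s=X^{s+1}$ and $Y^s=Y^{s+1}$ for some $s$ with $n\le s<2n$.

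Every $v\in X^s$ then belongs to some $X_t$ with $t\ge s+1$. By (8), it has at most $2F$ in-neighbors outside $X_{t-1}\subseteq X^s$. Thus $X^s$ is $2F$-closed, and so is $Y^s$. This contradicts robustness and proves (4). ∎

## 4. EXAMPLES

*Sparse Graph:* Place $n\ge2F+1$ nodes on a circle and join each to its $F$ nearest nodes on either side. This graph is $2F$-regular and $2F$-connected (Harary, 1962), so Theorem 2 applies. It has $Fn$ edges, and by the degree condition no undirected graph with fewer edges works. In particular, a cycle of any length tolerates one mobile adversary.

*A $2F$-Robust Graph with a Constant Split:* Take two disjoint complete graphs $K$ and $K'$, each with at least $4F$ nodes. Make the same $2F$ nodes of $K$ in-neighbors of every node of $K'$. A $(2F-1)$-closed set must meet $K$, and then it contains more than half of $K$. So the graph is $2F$-robust. If $A$ consists of $F$ of the $2F$ chosen nodes, then $(K'\cup A,\,K\setminus A,\,A)$ is a constant split.

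This proves the second claim of Theorem 3 for $F\le3$. It also shows that the robustness in Theorem 4 cannot be lowered, for any algorithm and any degree bound.

*A More Robust Graph with a Moving Split:* Let $F\ge4$, and set
$$r=\lfloor5F/2\rfloor-1,\quad z=\lfloor F/2\rfloor=r-2F+1,\quad c=4r^2,\quad a_0=1+(3r+c)r,\quad m=r+c+za_0 .$$
In this example, $[a,b]$ denotes an interval of integers. The nodes are $[1,m]$ together with a set $W$ of $2r-1$ further nodes. Put $K=[1,r]$, $Z=[m-z+1,m]$ and $S=W\cup K$. The in-neighbors are
$$\mathcal N_v^-=\begin{cases}[1,2F-1]\cup Z,&v\in W,\\ W,&v\in K,\\ [v-r,v-1],&v\in[r+1,m].\end{cases}$$

Each node outside $K$ has exactly $r$ in-neighbors, so an $(r-1)$-closed set containing it contains one of them. Following such in-neighbors leads to $K$. The set therefore contains at least $r$ of the $2r-1$ nodes of $W$. Any two such sets intersect, and the graph is $r$-robust.

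We describe the split by its disjoint nonempty pairs $(X,Y)$. The *costs* of a step $(X,Y)\to(X',Y')$ are $|N[X']\setminus X|$ and $|N[Y']\setminus Y|$. The step satisfies S1 and S2 in each of two cases:

- Both costs are at most $F$. Take $(P,Q,A)=(X,Y,\emptyset)$.
- The costs are at most $F$ and $2F$, respectively, and $N[Y']\cap X=\emptyset$. Let $A$ consist of $F$ nodes of $N[Y']\setminus Y$, or of all of them if there are fewer. Take $P=X$ and $Q=Y\cup A$.

Start from $X=S$ and $Y=[a_0,m]$.

*Stage 1* ($a_0$ steps). The sets have the form $X=W\cup[1,b]$ and $Y=[a,m]$. Each step increases $b$ by $z$. It increases $a$ by $z-1$ if $a-b>2F+1$, and by $z$ if $a-b=2F+1$. The cost of $X$ comes from $Z$ and the new nodes, and is at most $2z\le F$. Also $N[Y']\subseteq[a-2F,m]$, which misses $X$ and gives cost at most $2F$. The gap $a-b$ falls from $a_0-r$ to $2F+1$ and stays there. The stage ends with $b=m-c$ and $a=m-c+2F+1$.

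*Stage 2* ($3r$ steps). List the $3r-1$ nodes of $S$ with $W$ first, and let $S_s$ consist of the first $s-1$ of them. After step $s$, let
$$X=[1+sr,\ m-c],\qquad Y=S_s\cup[m-c+2F+1+sr,\ m].$$
Advancing the left end of an interval by $r$ costs nothing. The interval in $Y$ always contains $Z$, since $c-2F-3r^2\ge z$. So the cost of $Y$ comes only from $[1,2F-1]$ and the newly added node, and is at most $2F$. In the first step $N[Y']\subseteq Y$. In later steps $N[Y']\subseteq Y\cup S$, which misses $X$.

*Stage 3* ($c$ steps). After step $s$, let
$$X=[1+(3r+s)r,\ m-c+s],\qquad Y=S .$$
The costs are at most $1$ and $z$.

All the sets are nonempty, since $m-c\ge a_0$. The final pair is $X=[a_0,m]$, $Y=S$, which is the initial pair with the camps exchanged. Repeating the three stages with alternating roles gives an infinite split. This completes the proof of Theorem 3. ∎

This graph is $(2F+1)$-robust, so the LF dynamics tolerate $F$ static adversaries on it. By Theorem 1, no stationary algorithm tolerates $F$ mobile ones.

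## 5. CONCLUSION

We have replaced the known density conditions for mobile malicious attacks by exact ones. On undirected graphs, the condition holds for all deterministic algorithms and coincides with the static one. On directed graphs, it is exact for stationary algorithms and for resilient consensus, and it is strictly stronger than the static condition when $F\ge4$.

Two questions remain open. The first is whether messages of polynomial length suffice on every $F$-unsplittable graph. The second is whether a non-stationary algorithm can exploit the incorruptible costs on directed graphs that have an infinite split but no constant one.
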